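# Knightian Combinatorial Auctions: The Exact Loss of VCG with Priority Tie-Breaking, and a Lower Bound for Finite Deterministic Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider unrestricted combinatorial auctions with $n\ge2$ players and $m\ge2$ goods, in which each *Knightian player* knows his value for every bundle only up to an additive $\delta$ and may choose any undominated strategy.

We determine the worst-case welfare loss of the VCG mechanism when ties are broken by a fixed or random priority order. It is exactly $\min\{n,2m\}(2^m-1)\delta$, and exactly $\min\{n,2m\}(2^m-2)\delta$ if the loss must occur at every candidate valuation profile. We also prove that, for $m\ge3$ and a large enough range of values, every finite deterministic mechanism loses $\Omega(\min\{n,m\}2^m\delta)$. Hence no such mechanism improves on VCG by more than an absolute constant factor.

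# 1 Introduction

In [CMZ14a], Chiesa, Micali and Zhu construct a two-player Knightian auction in which undominated bids make the VCG mechanism lose $(2^m-3)\delta$ at every candidate valuation profile. Their conference paper [CMZ14b] gives a geometric characterization of the undominated bids. It also raises the two-player loss to $(2^{m+1}-5)\delta$ at every candidate profile, and to $(2^{m+1}-3)\delta$ at some candidate profile.[^1] For $m$ identical goods, by contrast, they show in [CMZ15] that the Vickrey mechanism loses at most $2m\delta$, and that no finite mechanism guarantees a loss below $2m\delta(1-1/n)$.

In this report, we prove two results for distinct goods.

1. For $n,m\ge2$ and priority tie-breaking, the exact VCG bounds are $\min\{n,2m\}(2^m-2)\delta$ at every candidate profile and $\min\{n,2m\}(2^m-1)\delta$ at some candidate profile. The lower bounds hold for all tie-breaking rules. They exceed those of [CMZ14b] by $\delta$ for two players, and by a factor of more than $m$ for $2m$ players.

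2. For $m\ge3$ and a large enough range of values, the best guarantee of a finite deterministic mechanism is a loss of $\Theta(\min\{n,m\}2^m\delta)$. We do not determine the constant, nor do we treat probabilistic mechanisms judged by expected welfare.

The first result builds on the idea, from [CMZ14a], of letting a bid drift by $\delta$ at each step of a list of bundles. Claims 3.1 and 3.2, which we prove from scratch, are in the spirit of the characterization in [CMZ14b]. The second result uses the envelope argument familiar from [Mye81], in an auxiliary game with interdependent values. That interdependence can obstruct efficiency is known from [JM01].

[^1]: These two constants are quoted from memory. No proof below depends on them.

# 2 Model

We use the model of [CMZ14a]. There are $n$ players and $m$ distinct goods. A *bundle* is a subset $S\subseteq[m]$, its complement is $\overline S$, and $N\stackrel{\text{def}}{=}2^m$. An allocation is a partition $A=(A_0,A_1,\dots,A_n)$ of $[m]$ into possibly empty bundles, where $A_0$ stays unassigned.

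A valuation is a function $\theta_i:2^{[m]}\to\mathbb R_{\ge0}$ with $\theta_i(\varnothing)=0$. It is *strictly monotone* if $\theta_i(S)<\theta_i(T)$ whenever $S\subsetneq T$; monotonicity is not assumed in general. An outcome $\omega=(A,P)$ consists of an allocation and prices, and gives player $i$ the utility $U_i(\theta_i,\omega)=\theta_i(A_i)-P_i$. For random outcomes we take expectations.

## 2.1 Knightian Valuation Uncertainty

**Definition 2.1.** *Player $i$ knows only a non-empty* candidate set *$K_i$ of valuations that contains his true one. Write $K_i(S)=\{\theta_i(S)\mid\theta_i\in K_i\}$. The set $K_i$ is* $\delta$-approximate *if $\sup K_i(S)-\inf K_i(S)\le\delta$ for all bundles $S$. It is* $V$-bounded *if $K_i(S)\subseteq[0,V]$ for all bundles $S$.*

A product $K=K_1\times\dots\times K_n$ has one of these properties if each factor does. Throughout, $\delta>0$.

## 2.2 Social Welfare, Mechanisms, and Knightian Dominance

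**Social welfare.** We write $\mathrm{SW}(\theta,A)=\sum_i\theta_i(A_i)$ and $\mathrm{MSW}(\theta)=\max_A\mathrm{SW}(\theta,A)$. For a possibly random outcome $\omega$ with allocation $A$,
$$\mathrm{Loss}(\theta,\omega)\stackrel{\text{def}}{=}\mathrm{MSW}(\theta)-\mathbb E\,\mathrm{SW}(\theta,A).$$

**Mechanisms and strategies.** A mechanism $M$ gives each player $i$ a set $S_i$ of pure strategies and maps strategy profiles to outcomes. It is *finite* if every $S_i$ is finite. Strategies need not be valuations.

**The VCG mechanism.** Each player bids a valuation $v_i$. The mechanism selects an allocation $A$ maximizing $\mathrm{SW}(v,A)$ and charges $P_i=\mathrm{MSW}(v_{-i})-\sum_{j\ne i}v_j(A_j)$.

Under *priority tie-breaking*, it selects the first maximizer in a total order on the allocations, which is either fixed or drawn independently of the bids. Lexicographic and uniformly random tie-breaking are both of this kind.

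**Knightian undominated strategies.** A possibly mixed strategy $\sigma_i$ *dominates* a pure strategy $s_i$ relative to $K_i$ if

(1) $U_i(\theta_i,M(\sigma_i,s_{-i}))\ge U_i(\theta_i,M(s_i,s_{-i}))$ for all $\theta_i\in K_i$ and all $s_{-i}\in S_{-i}$, and

(2) at least one of these inequalities is strict.

We denote by $\mathsf{UD}_i(K_i)$ the set of pure strategies that are not dominated, and let $\mathsf{UD}(K)=\prod_i\mathsf{UD}_i(K_i)$.

# 3 Result for the VCG Mechanism

At most $2m$ players receive a good in the chosen allocation or in a given optimal one. We show that all of them can err by an exponential amount at once, and we find that amount.

**Theorem 1.** *Let $n,m\ge2$ and $k=\min\{n,2m\}$.*

*(a) For every tie-breaking rule and every $\varepsilon>0$, there exist a $\delta$-approximate $K$ and $v\in\mathsf{UD}(K)$, with all candidate valuations and bids strictly monotone, such that*
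$$\inf_{\theta\in K}\mathrm{Loss}(\theta,\mathsf{VCG}(v))\ge k(2^m-2)\delta-\varepsilon,\qquad \sup_{\theta\in K}\mathrm{Loss}(\theta,\mathsf{VCG}(v))\ge k(2^m-1)\delta-\varepsilon .$$

*(b) Under priority tie-breaking, for every $\delta$-approximate $K$ and every $v\in\mathsf{UD}(K)$,*
$$\inf_{\theta\in K}\mathrm{Loss}(\theta,\mathsf{VCG}(v))\le k(2^m-2)\delta,\qquad \sup_{\theta\in K}\mathrm{Loss}(\theta,\mathsf{VCG}(v))\le k(2^m-1)\delta .$$

### Proof of part (a)

We begin with a test for being undominated. Fix a candidate set $K_i$ and a strictly monotone bid $v_i$. Call two distinct bundles $S,T$ *linked* if some strictly monotone $\theta_i\in K_i$ satisfies $\theta_i(T)-\theta_i(S)=v_i(T)-v_i(S)$.

**Claim 3.1.** *Suppose that $\sigma_i$ satisfies condition (1) against $v_i$, and that $S,T$ are linked. Then a bid $w\sim\sigma_i$ almost surely satisfies $w(T)-w(S)=v_i(T)-v_i(S)$. In particular, if the links connect all $N$ bundles, then $v_i\in\mathsf{UD}_i(K_i)$.*

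*Proof.* Let $\theta_i$ witness the link. By symmetry, assume that $d\stackrel{\text{def}}{=}v_i(T)-v_i(S)\ge0$, so that $T\not\subseteq S$. For $\Delta>0$ with $\Delta\ne d$, take $H>\Delta+v_i([m])+\theta_i([m])$ and define
$$p(X)=\begin{cases}0&\text{if }X\subseteq S,\\ \Delta&\text{if }X\subseteq T\text{ and }X\not\subseteq S,\\ H&\text{otherwise.}\end{cases}$$
This function is monotone and $p(\varnothing)=0$. Let one opponent bid $X\mapsto p([m])-p(\overline X)$, and let the others bid zero. Then a bid $w$ of player $i$ wins a bundle $X$ maximizing $w(X)-p(X)$, at price $p(X)$.

By strict monotonicity, $v_i-p$ and $\theta_i-p$ have the same unique maximizer: it is $T$ if $\Delta<d$, and $S$ if $\Delta>d$. So $v_i$ wins the only bundle that is optimal for $\theta_i$. By (1), $\sigma_i$ must win that bundle almost surely.

Thus, almost surely, $w(T)-w(S)\ge\Delta$ if $\Delta<d$, and $w(T)-w(S)\le\Delta$ if $\Delta>d$. When $d>0$, letting $\Delta$ range over the positive rationals gives $w(T)-w(S)=d$. When $d=0$, it gives $w(T)\le w(S)$, and exchanging $S$ and $T$ gives equality.

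Finally, $w(\varnothing)=v_i(\varnothing)=0$. If the links connect all bundles, then $w=v_i$ almost surely, so condition (2) fails. $\square$

We now build the auction. Let $\ell=\lfloor k/2\rfloor$, so that both $\ell$ and $k-\ell$ lie between $1$ and $m$. Let $A$ divide all the goods into non-empty bundles among players $1,\dots,\ell$. Let $B$ do the same among players $\ell+1,\dots,k$. With $x=N\delta+\varepsilon$, every player $i$ bids
$$v_i(S)\stackrel{\text{def}}{=}x|S|+\frac{\varepsilon}{\ell}\cdot\mathbf 1[i\le\ell\text{ and }S=A_i].$$
Then $A$ is the unique maximizer of reported welfare, and $\mathrm{SW}(v,A)=\mathrm{SW}(v,B)+\varepsilon$.

For each $i\le k$, list all bundles as $\pi^i_0,\dots,\pi^i_{N-1}$. The list starts with $\varnothing$, and ends with $A_i$ if $i\le\ell$ and with $B_i$ otherwise. Unlike the list in [CMZ14a], it need not respect inclusion, so it may end with a single good. Let $K_i$ consist of all $\theta_i$ such that, for $1\le j\le N-1$,
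$$\begin{aligned}v_i(\pi^i_j)-\theta_i(\pi^i_j)&\in[(j-1)\delta,\,j\delta]&&\text{if }i\le\ell,\\ \theta_i(\pi^i_j)-v_i(\pi^i_j)&\in[(j-1)\delta,\,j\delta]&&\text{if }\ell<i\le k.\end{aligned}$$
For $i>k$, let $K_i=\{v_i\}$. These sets are $\delta$-approximate. Our choice of $x$ makes all bids and all such $\theta_i$ non-negative and strictly monotone.

The bundles $\pi^i_{j-1}$ and $\pi^i_j$ are linked, because the displayed difference can equal $(j-1)\delta$ on both. For $i>k$, any two bundles are linked. By Claim 3.1, $v\in\mathsf{UD}(K)$.

For every $\theta\in K$,
$$\mathrm{Loss}(\theta,\mathsf{VCG}(v))\ge\mathrm{SW}(\theta,B)-\mathrm{SW}(\theta,A)=\sum_{i\le k}\big|v_i(\pi^i_{N-1})-\theta_i(\pi^i_{N-1})\big|-\varepsilon .$$
Each summand is at least $(N-2)\delta$, and for some $\theta\in K$ all of them equal $(N-1)\delta$. This proves part (a).

### Proof of part (b)

Call two bids of player $i$ *interchangeable* if they yield the same allocation for every $v_{-i}$ and every priority order of positive probability. The price of $i$ depends only on the allocation and on $v_{-i}$. Hence, if one of two interchangeable bids is undominated, so is the other.

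For a bid $v_i$ and a bundle $S$, define the *error interval*
$$I_S\stackrel{\text{def}}{=}\big[v_i(S)-\sup K_i(S),\ v_i(S)-\inf K_i(S)\big].$$
Each has length at most $\delta$, and $I_\varnothing=\{0\}$. A *gap* of $v_i$ is a bounded component of $\mathbb R\setminus\bigcup_S I_S$. There are at most $N-1$ gaps.

**Claim 3.2.** *For every $\eta>0$, each $v_i\in\mathsf{UD}_i(K_i)$ is interchangeable with a bid whose gaps all have length at most $\eta$.*

*Proof.* Suppose that a gap has length $g>\eta$, and let $\lambda$ be the largest multiple of $\eta$ strictly below $g$. Let $\mathcal F$ be the family of bundles whose intervals lie on the side of the gap that does not contain $0$. Put $\kappa=1$ if this is the right side, and $\kappa=-1$ otherwise. Define
$$v_i'\stackrel{\text{def}}{=}v_i-\kappa\lambda\mathbf 1_{\mathcal F}.$$
This is a valuation: $\varnothing\notin\mathcal F$, and a lowered bid remains above all candidate values of its bundle. The chosen gap shrinks to length $g-\lambda\in(0,\eta]$, and the other gaps keep their lengths.

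Fix $v_{-i}$ and a priority order. Let $A$ and $A'$ be the allocations under $v_i$ and $v'_i$, and suppose that $A\ne A'$. Since each maximizes its own reported welfare,
$$0\le\mathrm{SW}(v,A)-\mathrm{SW}(v,A')\le\kappa\lambda\big(\mathbf 1_{\mathcal F}(A_i)-\mathbf 1_{\mathcal F}(A'_i)\big).$$
If the right-hand side were zero, both allocations would be maximizers under both bids, and the priority order could not select differently in the two cases. So the right-hand side equals $\lambda$. This means that $I_{A_i}$ lies to the right of the gap and $I_{A_i'}$ lies to its left. For any $\theta_i\in K_i$, switching from $v_i$ to $v'_i$ then changes the utility of $i$ by
$$\mathrm{SW}(v,A')-\mathrm{SW}(v,A)+(v_i-\theta_i)(A_i)-(v_i-\theta_i)(A'_i)\ \ge\ g-\lambda\ >\ 0 .$$
If instead $A=A'$, his utility does not change.

Since $v_i$ is undominated, $A=A'$ for every $v_{-i}$ and every order of positive probability. Thus $v_i'$ is interchangeable with $v_i$, and is itself undominated. We repeat this step for each remaining gap longer than $\eta$. $\square$

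For a function $f$ on bundles, write $\mathrm{osc}(f)=\max_Sf(S)-\min_Sf(S)$.

**Claim 3.3.** *Suppose that all gaps of $v'_i$ have length at most $\eta$. Then $\mathrm{osc}(v'_i-\theta_i)\le(N-1)(\delta+\eta)$ for every $\theta_i\in K_i$, and $\mathrm{osc}(v'_i-\theta_i)\le(N-2)\delta+N\eta$ for some $\theta_i\in K_i$.*

*Proof.* The first bound follows by adding the lengths of the error intervals and of the gaps.

For the second, extend each $I_S$ by $\eta/2$ at both ends, and call the result $\tilde I_S$. The intersection graph of these intervals is connected. Choose a spanning tree and a leaf $T\ne\varnothing$. Then $J=\bigcup_{S\ne T}\tilde I_S$ is an interval that meets $\tilde I_T$ and has length at most $(N-2)\delta+(N-1)\eta$.

If $J$ contains an endpoint of $\tilde I_T$, choose $\theta_i\in K_i$ with $(v'_i-\theta_i)(T)$ within $\eta$ of that endpoint. All other values of $v_i'-\theta_i$ lie in $J$, so the bound holds. Otherwise $J\subseteq\tilde I_T$, and the oscillation is at most $\delta+\eta$. This suffices because $N\ge4$. $\square$

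Now let $v\in\mathsf{UD}(K)$, and let $A$ be an allocation that $\mathsf{VCG}(v)$ selects with positive probability. Replace the bids, one at a time, by the bids $v'_i$ of Claim 3.2. The allocation never changes, so $A$ maximizes $\mathrm{SW}(v',\cdot)$. If $B$ is optimal for $\theta\in K$, it follows that
$$\mathrm{MSW}(\theta)-\mathrm{SW}(\theta,A)\le\sum_i\big[(v'_i-\theta_i)(A_i)-(v'_i-\theta_i)(B_i)\big]\le k\max_i\mathrm{osc}(v'_i-\theta_i).\tag{3.1}$$
The last step holds because a summand vanishes when $A_i=B_i=\varnothing$, which leaves at most $k$ summands.

The right-hand side of (3.1) does not depend on $A$. Taking expectations, applying Claim 3.3 and letting $\eta\to0$ gives both bounds of part (b), and so proves Theorem 1. ∎

**Remark 3.4.** Part (b) needs some restriction on tie-breaking, even for two players. Let $K_1$ contain all valuations within $\delta/2$ of $2\delta|S|$ on each non-empty $S$. For real $c\ge-2\delta$, let $v^c(S)=2\delta|S|+c$ for $S\neq\varnothing$.

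For $c>0$, let $u^c$ be the bid of player 2 that, as in Claim 3.1, prices $\varnothing,\{1\},\{2\}$ at zero and all other bundles at $v^c([m])+\delta$. Break ties by giving player 1 the bundle $\{1\}$ at the profiles $(v^c,u^c)$, and by avoiding that bundle whenever possible at all other profiles.

Fix $c>0$. Any two non-empty bundles are linked, so a strategy dominating $v^c$ must mix over bids $v^{c'}$. Against $u^c$, only $c'=c$ wins $\{1\}$, and this is the unique best bundle for some candidate valuation. Hence $v^c$ is undominated. If player 2 knows that he values only $[m]$, at $c$, and bids truthfully, then the loss is at least $c-2m\delta-\delta/2$. This is unbounded in $c$.

# 4 Result for Finite Deterministic Mechanisms

A different mechanism might let the players report candidate sets, or make bids that depend on the reports of their opponents. We show that, for finite deterministic mechanisms, such changes gain at most a constant factor.

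**Theorem 2.** *Let $h\ge1$ be an integer with $2h\le\min\{n,m-1\}$, and let $\varepsilon>0$. There is a $V$ such that, for every finite deterministic mechanism $M$, there exist a $\delta$-approximate, $V$-bounded $K$ and $s\in\mathsf{UD}(K)$ with*
$$\forall\theta\in K\qquad\mathrm{Loss}(\theta,M(s))>h\,(2^{m-1}-2^{2h-1})\,\delta-\varepsilon .$$

**Proof.** Let $r=2^{m-1}-2^{2h-1}$, $q=r+1$ and $L=hr\delta-\varepsilon$. We may assume that $L>0$. For the $V$ defined below, suppose that some $M$ violates the theorem. That is, for all $\delta$-approximate, $V$-bounded $K$,
$$\forall s\in\mathsf{UD}(K)\ \ \exists\theta\in K\qquad\mathrm{Loss}(\theta,M(s))\le L.\tag{4.1}$$

We shall give each of $2h$ players two paths of candidate sets, both leading from an allocation $C^0$ to an allocation $C^q$. One path moves directly. The other visits $r$ intermediate allocations, at each of which the player's value jumps by $\delta$. His payoff must change by the same amount along both paths, which forces the mechanism to shift its thresholds by $r\delta$. These shifts add up over the players, whereas (4.1) allows a total shift of only about $2L$.

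### The candidate sets

Define the following constants in the order shown. The first two lines, apart from $\gamma$, consist of integers.
$$\gamma=\frac{\varepsilon}{3hq},\quad W_0=\Big\lfloor\frac{L}{\gamma q}\Big\rfloor+1,\quad Q_0=6qW_0^2,\quad D=q+qhQ_0+\Big\lfloor\frac{L+2\delta}{\gamma}\Big\rfloor+1,$$
$$W_1=Dq+hQ_0,\quad Q_1=6qW_1^2,\quad R=Q_1+hQ_0+W_1,$$
$$\Gamma=\gamma(qR+Dq^2)+\delta,\quad Y=L+2h\Gamma+\delta,\quad Z=Y+2h(m+h)Y,\quad V=Zm+(m+h)Y+\Gamma .$$
Note that $W_1\ge W_0$. For $0\le t\le q$, let $\mu_t=D(2t-q)$.

Players $1,\dots,2h$ are *active*. Active player $i$ belongs to pair $p=\lceil i/2\rceil$, and $i'$ denotes the other member of his pair. Every other player has only the zero valuation as a candidate.

Partition $[m]$ into non-empty *blocks* $G_1,\dots,G_{2h}$, and set $G_{2h+1}=G_1$. Exactly $r$ bundles contain good 1 and are not unions of blocks. Call them $X_1,\dots,X_r$.

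For an integer $z\in[-R,R]$, the *short* valuation $\theta_i^z$ is given by
$$\theta^z_i(G_i)=Z|G_i|,\qquad\theta_i^z(G_{i+1})=Z|G_{i+1}|+\gamma qz .$$
For $\beta\in\mathbb Z$, the *long* valuation $\theta_i^{z,\beta}$ has these two values and also, for $1\le t\le r$,
$$\begin{aligned}\theta_i^{z,\beta}(X_t)&=Z|X_t|+Y(|X_t|+p)+\gamma tz+\gamma Dt(q-t)-\delta\mathbf 1[\beta>\mu_t]&&\text{if $i$ is odd},\\ \theta_i^{z,\beta}(\overline{X_t})&=Z|\overline{X_t}|-Y(|X_t|+p)+\gamma tz+\delta\mathbf 1[\beta>\mu_t]&&\text{if $i$ is even}.\end{aligned}$$
We call the bundles named in a valuation *listed*. All other bundles have value zero. For player $i$, the bundle $G_i$ has *level* $0$, the bundle $G_{i+1}$ has level $q$, and $X_t$ or $\overline{X_t}$ has level $t$.

In each value, the terms not involving $Z$ or $Y$ total at most $\Gamma$ in absolute value. Thus all values lie in $[0,V]$.

A *type* is a triple $(i,\pm,z)$. The type $(i,+,z)$ is long if $i$ is odd, the type $(i,-,z)$ is long if $i$ is even, and the other types are short. A short type has candidate set $\{\theta_i^z\}$, and a long type has candidate set $\{\theta_i^{z,\beta}\mid\beta\in\mathbb Z\}$. All these sets are finite and $\delta$-approximate.

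For $0\le j\le2h$ and an integer vector $b\in[-R,R]^{2h}$, let $\tau_j(b)$ be the profile in which player $i$ has type $(i,+,b_i)$ if $i\le j$, and type $(i,-,b_i)$ if $i>j$.

### The strategies

We first recall a standard fact about finite games.

**Claim 4.1.** *If $K_i$ is finite, then for every $s_i\in S_i$ some mixture of strategies in $\mathsf{UD}_i(K_i)$ satisfies condition (1) against $s_i$.*

*Proof.* The mixed strategies satisfying (1) against $s_i$ form a non-empty compact set. Choose one that maximizes the sum of the utilities over $K_i\times S_{-i}$. If its support contained a dominated strategy, replacing that strategy by a dominating mixture would preserve (1) and increase the sum. $\square$

Fix an undominated strategy for each inactive player. Let $\mathcal H$ be the set of $a\in\mathbb Z^{2h}$ such that
$$\sum_ia_i=0,\qquad|a_{2p-1}|\le Q_1\ \ (1\le p\le h),\qquad|a_{2p-1}+a_{2p}|\le Q_0\ \ (1\le p<h).$$
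Every pair sum of $a\in\mathcal H$ is at most $hQ_0$ in absolute value. Hence $|a_i|\le R-W_1$ for all $i$. From now on, $\mathbb E_a$ and $\Pr_a$ refer to a uniform $a\in\mathcal H$.

Consider an auxiliary finite game whose agents are the types. Each type chooses a strategy of $M$ that is undominated relative to its candidate set. The payoff of $(i,\pm,z)$ is the expected utility of player $i$ in the following experiment.

- A uniform $a\in\mathcal H$ is drawn.
- Each active $l<i$ uses the strategy of $(l,+,a_l)$, and each active $l>i$ uses that of $(l,-,a_l)$.
- Player $i$ uses the strategy of $(i,\pm,z)$. His valuation is $\theta_i^z$ if this type is short, and $\theta_i^{z,\,z+a_{i'}}$ if it is long.

Fix a mixed Nash equilibrium of this game, which exists because the game is finite [Nas51]. By Claim 4.1, each type's strategy is a best response among *all* mixed strategies of its player in $M$. Moreover, all types of one player face the same distribution of opponents' strategies.

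The game serves only to select strategies. When the types in any $\tau_j(b)$ use them, every realized pure profile is undominated, so (4.1) applies to it.

### The allocations

Let $C^0$ give $G_i$ to each active $i$, and let $C^q$ give $G_{i+1}$ to each active $i$. When $j$ is odd and $1\le t\le r$, let $C^t$ give $X_t$ to player $j$ and $\overline{X_t}$ to player $j+1$. We call $t$ the *level* of $C^t$.

**Claim 4.2.** *At $\tau_j(b)$, the allocation is always $C^0$ or $C^q$ if $j$ is even, and always one of $C^0,\dots,C^q$ if $j$ is odd.*

*Proof.* The welfare of $C^0$ is $Zm$. By (4.1), it suffices to show that every allocation not named in the claim has welfare at most $Zm-Y+2h\Gamma<Zm-L$, at every candidate profile.

If some good is not in a listed bundle of its recipient, the welfare is at most
$$Z(m-1)+2h(m+h)Y+2h\Gamma=Zm-Y+2h\Gamma .$$
So assume that the listed bundles received by the players cover $[m]$. The $Z$-terms then total $Zm$, and it suffices to show that the $Y$-terms total at most $-Y$. Since every $X_t$ contains good 1, at most one odd player receives such a bundle.

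**Case (1).** No odd player receives an $X_t$. If some even player receives an $\overline{X_t}$, the $Y$-terms total at most $-Y$. Otherwise each active player receives one block. If $i$ receives $G_{i+1}$, then the cyclically next player must also receive his level-$q$ block. So the allocation is $C^0$ or $C^q$.

**Case (2).** Player $2p-1$ receives $X_t$. Since $\overline{X_t}$ is not a union of blocks, some player $2p'$ receives a bundle $\overline{X_{t'}}$, and $X_t\subseteq X_{t'}$. Both players have long types, so $2p-1\le j<2p'$ and hence $p\le p'$. The $Y$-terms total at most $Y(|X_t|-|X_{t'}|+p-p')$. This is at most $-Y$ unless $t=t'$ and $p=p'$. In that event $j=2p-1$ and the allocation is $C^t$. $\square$

Write $W(j)=W_0$ for even $j$ and $W(j)=W_1$ for odd $j$. Let $\mathbf e_i$ be the $i$-th unit vector.

**Claim 4.3.** *Let $a\in\mathcal H$, let $i\in\{j,j+1\}$ be active, and let $b=a+u\mathbf e_i\in[-R,R]^{2h}$ with $u\in\mathbb Z$. At $\tau_j(b)$, the level of the allocation is surely*

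- *$q$, if $u\ge W(j)$;*
- *$0$, if $u\le-W(j)$;*
- *$t$, if $j$ is odd, $1\le t\le r$ and $b_j+b_{j+1}\in\{\mu_t,\mu_t+1\}$.*

*Proof.* For even $j$, the welfare of $C^q$ minus that of $C^0$ is $\gamma qu$. Since $\gamma qW_0>L$, the claim follows from (4.1) and Claim 4.2.

For odd $j$, put $\beta=b_j+b_{j+1}$. The other coordinates of $b$ sum to $\nu=-(a_j+a_{j+1})$. Thus $|\nu|\le hQ_0$ and $\beta=u-\nu$. At every candidate profile, the welfare of $C^t$ is $Zm+\gamma f(t)$ plus an error, where
$$f(t)=t\beta+Dt(q-t).$$
The error is $0$ for $t=0$, is $\gamma q\nu$ for $t=q$, and lies in $[-\delta,\delta]$ otherwise. Also,
$$f(t)-f(t')=D(t-t')^2+(\beta-\mu_t)(t-t').$$
In the three cases of the claim we have, respectively, $\beta\ge\mu_q$, $\beta\le\mu_0$ and $\beta-\mu_t\in\{0,1\}$. So the asserted level $t$ satisfies $f(t)-f(t')\ge D-q$ for every $t'\ne t$. The welfare of $C^t$ therefore exceeds that of $C^{t'}$ by at least $\gamma(D-q-qhQ_0)-2\delta>L$. By (4.1), $C^{t'}$ is never selected. $\square$

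### The thresholds

Let $x_j(b)$ be the expected level of the allocation at $\tau_j(b)$, and let
$$y_j(b)\stackrel{\text{def}}{=}x_j(b)-q\cdot\mathbf 1\Big[\sum_lb_l\ge0\Big].$$
Note that $|y_j|\le q$. For active $i\in\{j,j+1\}$, define
$$F_{i,j}\stackrel{\text{def}}{=}\mathbb E_a\sum_{z=-R}^Ry_j(z,a_{-i})=\mathbb E_a\sum_{|u|<W(j)}y_j(a+u\mathbf e_i),\tag{4.2}$$
where the equality follows from Claim 4.3. This number measures how early the mechanism raises the level as the coordinate of player $i$ grows.

In the last sum, the terms with $u\ge0$ lie in $[-q,0]$ and the terms with $u<0$ lie in $[0,q]$. Since $0$ and $2h$ are even,
$$F_{2h,2h}-F_{1,0}\le q(W_0-1)+qW_0\le\frac{2L}{\gamma}+q.\tag{4.3}$$
The next two claims bound the same difference from below.

**Claim 4.4.** *$F_{i,i}-F_{i,i-1}\ge r\delta/\gamma-q$ for every active $i$.*

*Proof.* Let $\Pi^\pm(z)$ be the equilibrium payoff of $(i,\pm,z)$. In the experiment defining it, the type profile is $\tau_j(z,a_{-i})$, with $j=i$ for the sign $+$ and $j=i-1$ for the sign $-$. The type of $i$ is long exactly when $j$ is odd. By Claim 4.2, player $i$ always receives a listed bundle whose level is that of the allocation. Let $\bar x^\pm(z)=\mathbb E_ax_j(z,a_{-i})$.

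At $z=R$, Claim 4.3 shows that both types surely receive $G_{i+1}$, and they value this bundle equally. Each can use the strategy of the other, so $\Pi^+(R)=\Pi^-(R)$. The same argument with $G_i$ gives $\Pi^+(-R)=\Pi^-(-R)$.

Now fix a sign and a vector $a$, and pass from $z$ to $z+1$. The value of the level-$t$ bundle grows by $\gamma t$. If the type is long, $1\le t\le r$ and $z+a_{i'}=\mu_t$, it changes by a further $(-1)^i\delta$. In that event, by Claim 4.3, the types at $z$ and at $z+1$ both surely receive this very bundle. Since each of these two types can use the strategy of the other,
$$\gamma\bar x^\pm(z)+J^\pm(z)\ \le\ \Pi^\pm(z+1)-\Pi^\pm(z)\ \le\ \gamma\bar x^\pm(z+1)+J^\pm(z).\tag{4.4}$$
Here $J^\pm(z)=0$ for short types, and for long types
$$J^\pm(z)=(-1)^i\delta\cdot\Pr_a\big[z+a_{i'}\in\{\mu_1,\dots,\mu_r\}\big].$$

As $z$ runs from $-R$ to $R-1$, the number $z+a_{i'}$ meets each of $\mu_1,\dots,\mu_r$ exactly once. The long sign is $+$ for odd $i$ and $-$ for even $i$. So in both cases $\sum_z\big(J^-(z)-J^+(z)\big)=r\delta$.

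Sum the upper bound of (4.4) for the sign $+$, and the lower bound for the sign $-$. Since $\Pi^+$ and $\Pi^-$ agree at both ends, we obtain
$$\gamma\sum_{z=-R+1}^{R}\bar x^+(z)\ \ge\ \gamma\sum_{z=-R}^{R-1}\bar x^-(z)+r\delta .$$
Finally, $\bar x^+(-R)=0$ and $\bar x^-(R)=q$. Therefore
$$F_{i,i}-F_{i,i-1}=\sum_{z=-R}^R\big(\bar x^+(z)-\bar x^-(z)\big)\ge\frac{r\delta}{\gamma}-q.\qquad\square$$

**Claim 4.5.** *$|F_{j+1,j}-F_{j,j}|\le1$ for $1\le j<2h$.*

*Proof.* Let $\mathbf d=\mathbf e_{j+1}-\mathbf e_j$, so that $a+u\mathbf e_{j+1}=(a+u\mathbf d)+u\mathbf e_j$. By (4.2),
$$|F_{j+1,j}-F_{j,j}|\le q\sum_{|u|<W(j)}\frac{|\mathcal H\,\triangle\,(\mathcal H+u\mathbf d)|}{|\mathcal H|}.$$
Parametrize the integer vectors of sum zero by their $h$ odd coordinates and their first $h-1$ pair sums. In these coordinates $\mathcal H$ is a box, with $2Q_1+1$ points along each coordinate of the first kind and $2Q_0+1$ along each of the second.

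If $j$ is odd, $\mathbf d$ changes one odd coordinate by one and leaves all pair sums unchanged. The displayed ratio is then at most $|u|/Q_1$, and the total is at most $2qW_1^2/Q_1\le1$.

If $j$ is even, $\mathbf d$ changes one odd coordinate and at most two pair sums, each by one. The ratio is then at most $3|u|/Q_0$, and the total is at most $6qW_0^2/Q_0=1$. $\square$

By Claims 4.4 and 4.5,
$$F_{2h,2h}-F_{1,0}=\sum_{i=1}^{2h}(F_{i,i}-F_{i,i-1})+\sum_{j=1}^{2h-1}(F_{j+1,j}-F_{j,j})\ge\frac{2hr\delta}{\gamma}-2hq-2h .$$
Comparing with (4.3) gives
$$2\varepsilon=2(hr\delta-L)\le\gamma(2hq+2h+q)\le5hq\gamma=\tfrac53\varepsilon .$$
This contradiction proves Theorem 2. ∎

A finite version of the VCG mechanism matches this bound up to a constant factor.

**Corollary 3.** *Let $n\ge2$ and $m\ge3$, and let $V$ be sufficiently large in terms of $n,m,\delta$. Let $L^*$ be the infimum, over finite deterministic mechanisms $M$, of the supremum of $\mathrm{Loss}(\theta,M(s))$ over all $\delta$-approximate, $V$-bounded $K$, all $s\in\mathsf{UD}(K)$ and all $\theta\in K$. Then*
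$$\tfrac1{17}\min\{n,m\}\,2^m\delta\ \le\ L^*\ \le\ 2\min\{n,m\}\,2^m\delta .$$

*Proof.* Let $h=\lfloor\min\{n,m-1\}/2\rfloor$. Then $h\ge\min\{n,m\}/4$ and $2^{m-1}-2^{2h-1}\ge2^m/4$. Theorem 2 with a small $\varepsilon$ gives the lower bound.

For the upper bound, let $\eta=\delta/N$. Run VCG with a fixed priority order, permitting only bids whose values are multiples of $\eta$ in $[0,V]$. The proof of Claim 3.2 stays within these bids: $\lambda$ is a multiple of $\eta$, a lowered value stays positive, and a raised value stays below the candidate values of its bundle. By Claim 3.3 and (3.1), the loss is at most
$$\min\{n,2m\}(N-1)(\delta+\eta)\le2\min\{n,m\}N\delta.\qquad\blacksquare$$
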